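# Approximating Curves and Iterated Logarithm Expansions for Globally Subanalytic Nonexpansive and Monotone Operators

Claude

*Autonomous unpublished manuscript*

**Key words:** Approximating curve, accretive operator, monotone operator, nonexpansive operator, infeasible problem, subanalytic set, stochastic game.

**Abstract.** When a nonexpansive fixed point problem or a monotone inclusion in $\mathbb R^d$ has no solution, the trajectories of the associated dynamical systems are unbounded. We determine them up to a bounded error when the operator is globally subanalytic, for instance semialgebraic. If $T\colon\mathbb R^d\to\mathbb R^d$ is globally subanalytic and nonexpansive for some norm, then
$$T^nx=P_0(n)+P_1(\ln n)+P_2(\ln\ln n)+\cdots+P_d(\ln\cdots\ln n)+O(1),$$
where each $P_k$ is a finite sum of powers with vector coefficients and rational exponents in $]0,1]$. All $d+1$ scales can occur. The same expansion holds for the flows of globally subanalytic maximal monotone or m-accretive operators. Its terms are produced by approximating curves with moving anchors. For finite zero-sum stochastic games, the result replaces the logarithmic error in the 1976 expansion of Bewley and Kohlberg by a bounded one.

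## 1 Introduction

A nonlinear problem can often be understood through an approximating curve, that is, through the solutions of a one-parameter family of well-posed perturbations. For nonexpansive and maximal monotone operators in Hilbert space, the classical curves converge to a distinguished solution whenever a solution exists [5, 6]. Combettes and Hirstoaga, who studied a broad class of such curves, stress their role in the analysis of the associated dynamical systems. They also observe that, when there is no solution, the curves leave every bounded set [6, Remarks 2.7 and 3.11].

This infeasible case arises when a splitting algorithm is run on an inconsistent convex program. It is also the usual case in dynamic programming, where the total reward grows with the horizon. One would then like to know how the trajectories go to infinity. Two classical results for a nonexpansive operator $T\colon\mathbb R^d\to\mathbb R^d$ indicate what can be hoped for.

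- If $T$ is piecewise affine, it has an invariant half-line, and hence $T^nx=nv+O(1)$ for some vector $v$ (Kohlberg [13]).

- If $T$ is the Shapley operator of a finite zero-sum stochastic game, then $T^nx=P(n)+O(\ln n)$, where $P$ is a polynomial in a fractional power of $n$ (Bewley and Kohlberg [3]).

For broader classes of operators, the results known to us concern the leading term. The limit of $T^nx/n$ exists in Hilbert space [17]. It can fail to exist for other norms [14], but it exists for semialgebraic and, more generally, definable operators [4, 16]. Convergence of the direction $T^nx/\|T^nx\|$ was conjectured in [2] and disproved in [18]. For linear classification, the limiting direction of gradient descent is related to that of the regularization path in [12].

We prove that, for every norm on $\mathbb R^d$ and every globally subanalytic nonexpansive operator $T\colon\mathbb R^d\to\mathbb R^d$,
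$$T^nx=\sum_{k=0}^{d}P_k\big(\ell_k(n)\big)+O(1),\qquad\text{where}\quad \ell_0(t)=t,\quad \ell_{k+1}(t)=\ln\ell_k(t), \tag{1.1}$$
and each $P_k$ is a finite sum of rational powers with exponents in $]0,1]$ (Theorem 4.1). The same holds for the flow of a globally subanalytic m-accretive operator (Theorem 3.7). Both theorems extend, with one more scale and no upper bound on the exponents of $P_0$, to globally subanalytic time-dependent systems. The number of scales in (1.1) is optimal for the Euclidean norm, and logarithms of every depth occur in finite stochastic games.

The proof has two parts. In Section 2, approximating curves with moving anchors yield a curve that solves the evolution equation with an error $O(1/t)$. This extends the result of [3] to our setting. In Section 3, we show that the remaining motion is governed, in the time $\ln t$, by a new operator of the same class. The new operator has more translation symmetry than the old one, so the procedure stops.

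Iterated logarithms are known to appear in two particular gradient systems, which are not covered by our hypotheses: logistic regression on degenerate separable data [19], and flows on metrics of quiver representations [11]. The repeated passage to logarithmic time is used in [11]. Our control of the exponents by linearization is in the spirit of [10].

Throughout, $X=\mathbb R^d$ carries an arbitrary norm $\|\cdot\|$, to which nonexpansiveness and accretivity refer. Euclidean norms are denoted by $|\cdot|$, and $\operatorname{dist}$ is the Euclidean distance. The symbols $O$ and $o$, and the words *bounded* and *integrable*, refer to a neighborhood of $+\infty$ when applied to curves. A *fractional polynomial* is a finite, possibly empty, sum $P(t)=\sum_jc_jt^{\rho_j}$ with $c_j\in X$ and positive rational $\rho_j$. Its degree is its largest exponent.

## 2 Approximating curves with moving anchors

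Set
$$K=\big\{(x,u)\in X\times X \mid (\forall\gamma>0)\ \ \|x\|\le\|x+\gamma u\|\big\}. \tag{2.1}$$
This set is closed. It is invariant under multiplication by real scalars and under the maps $\Lambda_t\colon(x,u)\mapsto(x,tu)$, $t>0$. Taking $\gamma=1/\rho$ gives
$$\big[\ \rho>0\ \text{ and }\ (c,-\rho c)\in K\ \big]\quad\Rightarrow\quad c=0. \tag{2.2}$$

An operator $A\colon X\to2^X$ is *accretive* if $\operatorname{gr}A-\operatorname{gr}A\subset K$, and *m-accretive* if, in addition, $\operatorname{ran}(\mathrm{Id}+A)=X$. Its graph is then closed, and the resolvents $J_{\gamma A}=(\mathrm{Id}+\gamma A)^{-1}$, $\gamma>0$, are nonexpansive with domain $X$ [1]. If $T\colon X\to X$ is nonexpansive, then $\mathrm{Id}-T$ is m-accretive. For the Euclidean norm, m-accretive means maximal monotone.

We call a set *tame* if it is globally subanalytic, i.e., definable in the structure $\mathbb R_{\rm an}$. Semialgebraic sets are tame. An operator is tame if its graph is, and a family of sets $(S_t)$ is tame if $\{(t,z)\mid z\in S_t\}$ is. The norm $\|\cdot\|$ need not be tame. We use the following standard facts.

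**(F1)** Tame sets form an o-minimal structure [7, 8]. Thus sets defined from tame sets by first-order formulas are tame, and the tame subsets of $\mathbb R$ are the finite unions of points and intervals. Tame families of nonempty sets have tame selections, tame sets have $C^3$ cell decompositions, and $\dim(\overline Z\setminus Z)<\dim Z$ for every nonempty tame set $Z$.

**(F2)** The germs at $+\infty$ of tame curves are exactly the convergent Puiseux series $\sum_{j\ge j_0}c_jt^{-j/M}$, where $j_0\in\mathbb Z$ and $M$ is a positive integer [7]. We denote this class of germs by $\mathcal P$.

**(F3)** The structure $\mathbb R_{\rm an,exp}$, generated by the tame sets and the exponential function, is o-minimal [9]. We call its curves *exp-tame*. Their coordinates are eventually $C^1$ and monotone, and their derivatives are exp-tame.

To treat flows and iterations together, we write
$$\Delta y(t)=y'(t)\quad\text{(continuous case)}\qquad\text{or}\qquad\Delta y(t)=y(t+1)-y(t)\quad\text{(discrete case)},$$
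and we set $\widehat y(t)=(y(t),-t\Delta y(t))$. In both cases $t\Delta$ acts termwise on $\mathcal P$. It sends $t^\rho$ to $\rho t^\rho$ plus terms with exponents among $\rho-1,\rho-2,\dots$. Hence, for $y\in\mathcal P$, $\rho\in\mathbb R$, and $c\in X$,
$$y=ct^\rho+o(t^\rho)\quad\Rightarrow\quad\widehat y=(c,-\rho c)t^\rho+o(t^\rho). \tag{2.3}$$
In particular, $y=O(t^\rho)$ implies $\widehat y=O(t^\rho)$.

In Sections 2 and 3, $(A_t)_{t\ge1}$ is a family of m-accretive operators whose graphs form a tame family, and $\Gamma_t=\operatorname{gr}(tA_t)$. The inclusion $0\in\Delta y(t)+A_ty(t)$ then reads $\widehat y(t)\in\Gamma_t$.

**Definition 2.1** *Let $\sigma\ge0$. A curve $y\in\mathcal P$ has* order $\sigma$ *if $\operatorname{dist}(\widehat y(t),\Gamma_t)=O(t^\sigma)$.*

The order can be lowered by an approximating curve with viscosity parameter $\sigma/t$.

**Lemma 2.2** *Let $\sigma\ge0$ and let $y,z\in\mathcal P$.*

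(i) *If $\operatorname{dist}(\widehat y(t),K)=O(t^\sigma)$, then $y=O(t^\sigma)$.*

(ii) *Suppose that $y$ has order $\sigma$. Then $z$ has order $\sigma$ if and only if $z-y=O(t^\sigma)$.*

(iii) *Suppose that $y$ has order $\sigma>0$, and define $x(t)$ by*
$$0\in A_tx(t)+\frac{\sigma}{t}\big(x(t)-a(t)\big),\qquad\text{where}\quad a(t)=y(t)-\frac t\sigma\Delta y(t). \tag{2.4}$$
*Then $x\in\mathcal P$, and $x$ has order $\sigma'$ for some $\sigma'\in[0,\sigma[$.*

*Proof.* (i): Otherwise $y=ct^\rho+o(t^\rho)$ with $c\ne0$ and $\rho>\sigma$. Dividing by $t^\rho$ and using (2.3), we obtain $(c,-\rho c)\in K$. This contradicts (2.2).

(ii): Sufficiency follows from (2.3). Necessity follows from (i), since $\Gamma_t-\Gamma_t\subset K$.

(iii): The curve $x(t)=J_{(t/\sigma)A_t}a(t)$ is tame. Take $(p,u)\in\Gamma_t$ within $O(t^\sigma)$ of $\widehat y(t)$. Since $p=J_{(t/\sigma)A_t}(p+u/\sigma)$,
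$$\|x(t)-p\|\le\|y(t)-p\|+\sigma^{-1}\|t\Delta y(t)+u\|=O(t^\sigma).$$
Thus $h=x-y=O(t^\sigma)$. By (2.4), $(x,-t\Delta y-\sigma h)\in\Gamma_t$. Hence (2.3) yields
$$\operatorname{dist}(\widehat x(t),\Gamma_t)\le|t\Delta h(t)-\sigma h(t)|=o(t^\sigma),$$
and we conclude by (F2). ☐

Repeating this step might only produce orders that decrease to a limit which is never reached. The next lemma will exclude this by replacing $\Gamma_t$ with an affine subspace. The second derivative estimate in its proof is the one behind the regular stratifications of [15].

**Lemma 2.3** *Let $(S_t)$ be a tame family of closed subsets of $\mathbb R^N$, let $\sigma_k\downarrow\sigma\ge0$, and let $(q_k)_{k\in\mathbb N}$ be curves in $\mathcal P$ such that*
$$\operatorname{dist}(q_k(t),S_t)=O(t^{\sigma_k})\quad\text{and}\quad q_l-q_k=O(t^{\sigma_k})\qquad(l\ge k). \tag{2.5}$$
*Then there exist $z\in\mathcal P$ and a tame family of linear subspaces $E_t\subset\overline{\mathbb R(S_t-S_t)}$ such that*
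$$(\forall k\in\mathbb N)\quad\operatorname{dist}\big(q_k(t)-z(t),E_t\big)=O(t^{\sigma_k}). \tag{2.6}$$

*Proof.* Call a tame family of sets $Z_t\subset S_t$ *adherent* if $\operatorname{dist}(q_k(t),Z_t)=O(t^{\sigma_k})$ for every $k$, the distance to $\varnothing$ being $+\infty$. By (2.5), this estimate for one index implies it for all smaller indices. If a finite union of tame families is adherent then, for each $k$, one of them realizes the distance for all large $t$. Consequently, one of them is adherent.

Let $m$ be the least integer for which some adherent family has fibers of dimension at most $m$ for large $t$. If $m=0$, there is an adherent family of singletons $\{z(t)\}$, and we take $E_t=\{0\}$. Assume that $m\ge1$.

Up to a family of lower dimension, and for large $t$, a tame family of dimension $m$ is a finite union of tame families $(Z_t)$ with the following properties.

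- After a fixed permutation of the coordinates, $Z_t$ is the graph of a $C^3$ map $\varphi_t$ on an open set $U_t\subset\mathbb R^m$, whose first partial derivatives are bounded by $1$.
- For each component of $\varphi_t$ and each vector $v=e_i+e_j$, $1\le i\le j\le m$, the third derivative in the direction $v$ has constant sign, possibly zero, on $U_t$.

Indeed, discard the points near which the fiber is not an $m$-dimensional $C^1$ manifold. Sort the other points according to which $m\times m$ minor of a basis of the tangent space is largest in absolute value. By Cramer's rule, the tangent space is the graph, over the corresponding coordinate plane, of a matrix with entries bounded by $1$. Now take a $C^3$ cell decomposition with $t$ as the first variable and these $m$ coordinates next, and refine it according to the signs.

We may therefore fix an adherent family $(Z_t)$ of this form. Choose tame curves $z_k(t)=(\xi_k(t),\varphi_t(\xi_k(t)))\in Z_t$ such that $z_k-q_k=O(t^{\sigma_k})$.

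The sets $F_t=\overline{Z_t}\setminus Z_t$ lie in $S_t$ and have dimension less than $m$, so they do not form an adherent family. By (F2), there exist $j$ and $\tau>\sigma_j$ such that $t^{-\tau}\operatorname{dist}(q_j(t),F_t)\to+\infty$. Since $\tau>\sigma$, we can fix $k\ge j$ such that
$$2\sigma_k-\tau\le\sigma. \tag{2.7}$$
As $z_k-q_j=o(t^\tau)$, we also have $t^{-\tau}\operatorname{dist}(z_k(t),F_t)\to+\infty$.

Suppose that $\xi$ is a point of $\mathbb R^m\setminus U_t$ nearest to $\xi_k(t)$. On the segment $[\xi_k(t),\xi[$, the map $\varphi_t$ is Lipschitz with a constant depending only on $N$. Its limit at $\xi$ gives a point of $F_t$ whose distance to $z_k(t)$ is at most a fixed multiple of $|\xi-\xi_k(t)|$. Hence, for large $t$, the set $U_t$ contains the closed ball of center $\xi_k(t)$ and radius $3t^\tau$.

Let $|\xi-\xi_k(t)|\le t^\tau$, let $v$ be one of the above directions, and let $\psi$ be a component of $s\mapsto\varphi_t(\xi+sv)$ on $[-t^\tau,t^\tau]$. Then $|\psi'|\le2$ and $\psi''$ is monotone. If $\psi''(0)\neq0$ then, on one half of the interval, $\psi''$ keeps its sign and $|\psi''|\ge|\psi''(0)|$. Thus $|\psi''(0)|\le4t^{-\tau}$. By polarization, the second derivatives of $\varphi_t$ are $O(t^{-\tau})$, uniformly on the ball of center $\xi_k(t)$ and radius $t^\tau$.

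Let $z=z_k$, and let $E_t$ be the tangent space to $Z_t$ at $z(t)$. Then $E_t\subset\overline{\mathbb R(S_t-S_t)}$. For $l\ge k$, we have $\xi_l-\xi_k=O(t^{\sigma_k})=o(t^\tau)$. Taylor's formula and (2.7) give
$$\operatorname{dist}\big(z_l(t)-z(t),E_t\big)=O(t^{2\sigma_k-\tau})=O(t^\sigma).$$
This proves (2.6) for all indices $l\ge k$, and (2.5) gives it for the others. ☐

**Theorem 2.4** *In both the continuous and the discrete case, every tame family of m-accretive operators on $X$ admits a curve of order $0$. Two such curves differ by a bounded curve.*

*Proof.* The second assertion is Lemma 2.2(ii). By (F2), the curve $0$ has some order. Let $\sigma\ge0$ be the infimum of the orders of all curves in $\mathcal P$. It suffices to show that it is attained, since Lemma 2.2(iii) then forces $\sigma=0$.

Take $\sigma_k\downarrow\sigma$ and curves $y_k$ of order $\sigma_k$. By Lemma 2.2(ii) and (2.3), Lemma 2.3 applies to $S_t=\Gamma_t$ and $q_k=\widehat y_k$. It provides $z\in\mathcal P$ and subspaces $E_t\subset K$. If $\Pi(t)$ is the matrix of the orthogonal projector onto $E_t^\perp$, then
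$$(\forall k\in\mathbb N)\quad\Pi\,(\widehat y_k-z)=O(t^{\sigma_k}). \tag{2.8}$$

Choose $M$ such that all the exponents of the Puiseux series $\Pi$ and $z$ lie in $M^{-1}\mathbb Z$. This integer does not depend on $k$. Write $y_k=v_k+w_k$, where $v_k$ collects the terms whose exponents lie in $M^{-1}\mathbb Z$. All the exponents of $\Pi(\widehat v_k-z)$ lie in $M^{-1}\mathbb Z$, and none of those of $\Pi\widehat w_k$ does. The two series cannot cancel each other, so (2.8) yields $\Pi\widehat w_k=O(t^{\sigma_k})$. Since $E_t\subset K$, Lemma 2.2(i) gives $w_k=O(t^{\sigma_k})$. Therefore $v_k$ has order $\sigma_k$.

Fix $j$ such that $]\sigma,\sigma_j]\cap M^{-1}\mathbb Z=\varnothing$. For $k\ge j$, Lemma 2.2(ii) gives $v_k-v_j=O(t^{\sigma_j})$, and hence $v_k-v_j=O(t^\sigma)$. Thus $v_j$ has order $\sigma_k$ for every $k$. Since $\operatorname{dist}(\widehat v_j(t),\Gamma_t)$ is a Puiseux series, $v_j$ has order $\sigma$. ☐

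The terms with positive exponent of a curve of order $0$ form a fractional polynomial that does not depend on the curve. We call it the *principal part* of $(A_t)$. It may depend on the choice of $\Delta$.

**Remark 2.5** The principal part is computed by finitely many approximating curves. Let $y$ be the sum of its first terms, and let $\sigma$ be the exponent of the next one. By Lemma 2.2(ii), $\sigma$ is the least order of $y$. By Lemma 2.2(ii)&(iii), the next term is the leading term of $x-y$, where $x$ is given by (2.4).

## 3 Monotone and accretive inclusion problems

A curve of order $0$ leaves an error of size $1/t$ in the evolution equation. We need an integrable error.

**Definition 3.1** *An exp-tame curve $x$ is an* asymptotic solution *for $(A_t)$ if there exists an integrable exp-tame curve $f$ such that $f(t)\in\Delta x(t)+A_tx(t)$ for large $t$.*

By (F3), $|f|$ is then eventually monotone. Hence $f(t)\to0$ and $\sum_n|f(n)|<+\infty$. We also note that, for exp-tame curves $e$ and $g$,
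$$e\ \text{bounded}\ \Rightarrow\ \Delta e\ \text{integrable},\qquad g'\ \text{bounded}\ \Rightarrow\ \Delta g-g'\ \text{integrable}. \tag{3.1}$$
The first implication holds because the coordinates of $e$ are eventually monotone. The second follows from the first, since $|\Delta g-g'|\le|\Delta(g')|$ coordinatewise for large $t$.

Fix a curve $y$ of order $0$. We view $A_t$ from this curve through the m-accretive operators
$$C_t\colon x\mapsto t\Delta y(t)+tA_t\big(y(t)+x\big),\qquad\text{i.e.,}\quad\operatorname{gr}C_t=\Gamma_t-\widehat y(t). \tag{3.2}$$
Set $R_t=J_{C_t}$. Since $\operatorname{dist}(0,\operatorname{gr}C_t)=O(1)$, there is a constant $\beta$ such that, for large $t$,
$$(\forall w\in X)\quad\|R_tw\|\le\|w\|+\beta. \tag{3.3}$$

**Lemma 3.2** *There exist a tame m-accretive operator $C$ and $\delta>0$ such that, for large $t$,*
$$\sup_{|w|\le t^\delta}|R_tw-J_Cw|\le t^{-\delta}. \tag{3.4}$$
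*Moreover, $\operatorname{gr}C_t\to\operatorname{gr}C$ in the sense of Painlevé–Kuratowski.*

*Proof.* For every $w$, the curve $t\mapsto R_tw$ is tame and bounded, so it has a limit $Rw$. The map $R$ is tame. The convergence is uniform on bounded sets because the maps $R_t$ are nonexpansive. Hence the sets $\operatorname{gr}C_t=\{(R_tw,w-R_tw)\mid w\in X\}$ converge to $\{(Rw,w-Rw)\mid w\in X\}$. Since $K$ is closed, this set is the graph of an m-accretive operator $C$, and $J_C=R$.

Let $h(t)$ be the supremum of the numbers $s\in[0,t]$ such that $s|R_tw-Rw|\le1$ whenever $|w|\le s$. The function $h$ is tame and tends to $+\infty$. By (F2), there exists $\delta>0$ such that $h(t)>t^\delta$ for large $t$. This gives (3.4). ☐

We call $C$ the *derived operator* along $y$. It governs the remaining motion in logarithmic time.

**Lemma 3.3** *Let $z$ be an asymptotic solution for the constant family $C$ in the continuous case, and suppose that $z(s)=O(s)$. Then $(A_t)$ has an asymptotic solution of the form $x(t)=y(t)+z(\ln t)+o(1)$.*

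*Proof.* Take an integrable exp-tame curve $f$ such that $f\in z'+Cz$. The coordinates of $z'$ are eventually monotone and $z(s)=O(s)$, so $z'$ is bounded. The curve $w=z-z'+f$ therefore satisfies $w(s)=O(s)$ and $z=J_Cw$. Set
$$g(t)=z(\ln t),\qquad e(t)=R_t\big(w(\ln t)\big)-g(t),\qquad x=y+g+e.$$
These curves are exp-tame, and $e=O(t^{-\delta})$ by (3.4). By the definition of $R_t$,
$$f(\ln t)-tg'(t)-e(t)=w(\ln t)-g(t)-e(t)\in C_t\big(g(t)+e(t)\big).$$
Using (3.2) and dividing by $t$, we obtain
$$\frac{f(\ln t)}{t}-\frac{e(t)}{t}+\big(\Delta g(t)-g'(t)\big)+\Delta e(t)\in\Delta x(t)+A_tx(t).$$
The first two terms on the left are integrable, and so are the last two by (3.1). ☐

It remains to show that only finitely many derived operators are needed.

**Definition 3.4** *A subspace $W\subset X$* reduces *an m-accretive operator $A$ if there exists a subspace $G\subset W\times W$ such that $\dim G=\dim W$ and $\operatorname{gr}A+G=\operatorname{gr}A$.*

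The subspace $\{0\}$ reduces every such operator. Write $\Sigma(x,u)=x+u$. In Definition 3.4 we have $G\subset K$, and hence $\Lambda_tG\subset K$ for every $t>0$. By (2.2) and a dimension count,
$$\Sigma\ \text{maps}\ \Lambda_tG\ \text{bijectively onto}\ W. \tag{3.5}$$

**Lemma 3.5** *Suppose that $A_t\equiv A$ and that $W$ reduces $A$. Then at least one of the following holds.*

(i) *There exist $p,v\in X$ such that $-v\in A(p+tv)$ for every $t\in\mathbb R$.*

(ii) *The derived operator $C$ is reduced by a subspace of dimension $\dim W+1$.*

*Proof.* Let $G$ be as in Definition 3.4, and let $\pi$ be the orthogonal projector onto $W^\perp$.

Suppose first that $\pi y$ is bounded. Since $y$ has order $0$, there are points $(p_t,u_t)\in\operatorname{gr}A$ with $p_t-y(t)=O(1)$ and $u_t+\Delta y(t)=O(1/t)$. Then $\pi p_t$ is bounded and, by (2.3), $\pi u_t\to0$. In view of (3.5), we may add an element of $G$ so that $p_t+u_t\in W^\perp$. This changes neither $\pi p_t$ nor $\pi u_t$. Now $p_t+u_t$ is bounded, and so is $p_t=J_A(p_t+u_t)$. A cluster point $(p_0,u_0)$ of $(p_t,u_t)$ belongs to $\operatorname{gr}A$ and satisfies $u_0\in W$.

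Set
$$W_1=\{v\mid(v,0)\in G\}\quad\text{and}\quad W_2=\{u\mid(\exists\,w)\ (w,u)\in G\}.$$
Their dimensions add up to $\dim G=\dim W$. If $v\in W_1\cap W_2$, say $(w,v)\in G$, then $(w-\gamma v,v)\in G\subset K$ for every $\gamma>0$. Thus $\|w-\gamma v\|\le\|w\|$ for every $\gamma>0$, and $v=0$. Hence $W=W_1\oplus W_2$. Write $-u_0=v+u$ with $(v,0)\in G$ and $(w,u)\in G$. Then $(p_0+w+tv,-v)\in\operatorname{gr}A$ for every $t$, which is (i).

Suppose now that $\pi y$ is unbounded, say $\pi y=ct^\rho+o(t^\rho)$ with $0\ne c\in W^\perp$ and $\rho>0$. We shall turn the invariance of the equation under time shifts into a new symmetry of $C$. Set $t^*=t+t^{1-\rho}$, so that $t^*/t\to1$, and let
$$q_t=\Big(y(t^*)-y(t),\ -t\big(\Delta y(t^*)-\Delta y(t)\big)\Big).$$
Since $\operatorname{gr}C_t=\Lambda_t\big(\operatorname{gr}A-(y(t),-\Delta y(t))\big)$, we have
$$\operatorname{gr}C_t=q_t+\Lambda_{t/t^*}\operatorname{gr}C_{t^*}\qquad\text{and}\qquad\operatorname{gr}C_t+\Lambda_tG=\operatorname{gr}C_t. \tag{3.6}$$
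Termwise differentiation gives
$$(\pi y)'=\rho ct^{\rho-1}+o(t^{\rho-1})\quad\text{and}\quad(\pi\Delta y)'=\rho(\rho-1)ct^{\rho-2}+o(t^{\rho-2}).$$
Integrating over $[t,t^*]$, we find
$$(\pi\times\pi)q_t\to\big(\rho c,\rho(1-\rho)c\big). \tag{3.7}$$

By (3.5), we may subtract from $q_t$ an element of $\Lambda_tG$ so that $\Sigma q_t\in W^\perp$. This preserves (3.6) and (3.7), and it makes $\Sigma q_t$ bounded. Choose a bounded family $b_t\in\operatorname{gr}C_t$. By (3.6), the point $q_t+\Lambda_{t/t^*}b_{t^*}$ lies in $\operatorname{gr}C_t$, and its image under $\Sigma$ is bounded. By (3.3), this point is bounded. Therefore $q_t$ is bounded.

Along some sequence $t_n\to+\infty$, the points $q_{t_n}$ converge to a point $q$, and the subspaces $\Lambda_{t_n}G$ converge to a subspace $G_\infty\subset W\times W$ of dimension $\dim W$. Passing to the limit in (3.6) by Lemma 3.2, we get
$$\operatorname{gr}C+q=\operatorname{gr}C\qquad\text{and}\qquad\operatorname{gr}C+G_\infty=\operatorname{gr}C.$$
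The set $\{s\in\mathbb R\mid\operatorname{gr}C+sq=\operatorname{gr}C\}$ is a tame subgroup of $\mathbb R$ containing $\mathbb Z$, so it equals $\mathbb R$. By (3.7), $q$ belongs to $(W+\mathbb Rc)\times(W+\mathbb Rc)$ but not to $W\times W$. Thus $W+\mathbb Rc$ reduces $C$, with associated subspace $G_\infty+\mathbb Rq$. ☐

**Proposition 3.6** *In both the continuous and the discrete case, the following hold, with $P_0$ the principal part of $(A_t)$.*

(i) *Suppose that $A_t\equiv A$ and that $A$ is reduced by a subspace of codimension $m$. Then there is an asymptotic solution $x=\sum_{k=0}^mP_k\circ\ell_k+O(1)$, where the $P_k$ are fractional polynomials of degree at most $1$ and $P_m$ is linear.*

(ii) *In general, there is an asymptotic solution $x=\sum_{k=0}^{d+1}P_k\circ\ell_k+O(1)$, where $P_1,\dots,P_{d+1}$ are fractional polynomials of degree at most $1$.*

*Proof.* (i): A constant curve in $\operatorname{dom}A$ has order $1$. By Lemma 2.2(ii), $y=O(t)$, so $P_0$ has degree at most $1$. We argue by induction on $m$, for both choices of $\Delta$ at once.

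If Lemma 3.5(i) holds, then $x(t)=p+tv$ is an exact solution. It has order $0$, so $P_0(t)=tv$, and we take the other $P_k$ to be zero. This is the only possibility when $m=0$.

Otherwise, $C$ is reduced by a subspace of codimension $m-1$. The induction hypothesis gives an asymptotic solution $z=\sum_{k=0}^{m-1}P_{k+1}\circ\ell_k+O(1)$ for $C$ in the continuous case, and $z(s)=O(s)$. We conclude by Lemma 3.3, since $y=P_0+O(1)$.

(ii): Apply (i) to $C$ with $m=d$, and then Lemma 3.3. ☐

**Theorem 3.7** *Let $A$ be a tame m-accretive operator on $X=\mathbb R^d$. Then there exist unique fractional polynomials $P_0,\dots,P_d$ of degree at most $1$ such that every locally absolutely continuous solution of $0\in\xi'(t)+A\xi(t)$ on a half-line $[t_0,+\infty[$ satisfies*
$$\xi(t)=\sum_{k=0}^dP_k\big(\ell_k(t)\big)+O(1). \tag{3.8}$$
*If $A$ is replaced by a tame family $(A_t)_{t\geq1}$ of m-accretive operators, then all such solutions have a common expansion of the same form, with $d+1$ in place of $d$ and no restriction on the degree of $P_0$.*

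*Proof.* Let $x$ be the asymptotic solution given by Proposition 3.6, let $f$ be its error, and set $h=\xi-x$. For almost every large $t$, we have $(h(t),-h'(t)-f(t))\in K$. Hence, as $\gamma\downarrow0$,
$$\|h(t)\|\le\|h(t)-\gamma h'(t)\|+\gamma\|f(t)\|=\|h(t-\gamma)\|+\gamma\|f(t)\|+o(\gamma).$$
Thus $\frac{d}{dt}\|h\|\le\|f\|$ almost everywhere, and $h$ is bounded. In the autonomous case solutions exist [1]. The $P_k$ are then unique, because a sum $\sum_kP_k\circ\ell_k$ is unbounded unless all its terms vanish. ☐

The leading term can be read from the ordinary Tikhonov curve.

**Corollary 3.8 (Infeasible case)** *Let $A$ be a tame m-accretive operator on $X$ with no zero, let $a\in X$, and define $(x_\varepsilon)_{\varepsilon>0}$ by $0\in Ax_\varepsilon+\varepsilon(x_\varepsilon-a)$. Then there exist $c\ne0$ and a rational $\rho\in\,]0,1]$ such that $\varepsilon^\rho x_\varepsilon\to c$ as $\varepsilon\downarrow0$. In both the continuous and the discrete case, the leading term of the principal part of $A$ is $\rho^{-\rho}ct^\rho$.*

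*Proof.* The curve $t\mapsto x_{1/t}$ is tame. If it were bounded, its limit would be a zero of $A$. Hence $\varepsilon^\rho x_\varepsilon\to c\neq0$ for some rational $\rho>0$. Set $z(t)=x_{\rho/t}=\rho^{-\rho}ct^\rho+o(t^\rho)$. Then $(z(t),-\rho(z(t)-a))\in\Gamma_t$. By (2.3), $z$ has an order smaller than $\rho$. Lemma 2.2(ii) gives $P_0-z=o(t^\rho)$, and $\rho\le1$ by Proposition 3.6(i). ☐

## 4 Nonexpansive fixed point problems

We now prove (1.1).

**Theorem 4.1** *Let $X=\mathbb R^d$ carry an arbitrary norm.*

(i) *Let $T\colon X\to X$ be tame and nonexpansive. Then there exist unique fractional polynomials $P_0,\dots,P_d$ of degree at most $1$ such that*
$$(\forall x\in X)\quad T^nx=\sum_{k=0}^dP_k\big(\ell_k(n)\big)+O(1). \tag{4.1}$$
*If $T$ commutes with the translations by a subspace of codimension $m$, then $P_m$ is linear and $P_k=0$ for $k>m$. If $\operatorname{Fix}T=\varnothing$, then $n^{-\rho}T^nx\to\rho^{-\rho}c\ne0$, where $\rho$ and $c$ are given by Corollary 3.8 for $A=\mathrm{Id}-T$.*

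(ii) *Let $(T_t)_{t\ge1}$ be nonexpansive operators from $X$ to $X$ such that $(t,x)\mapsto T_tx$ is tame. Then all the sequences satisfying $x_{n+1}=T_nx_n$ have a common expansion of the form (4.1), with $d+1$ in place of $d$ and no restriction on the degree of $P_0$.*

*Proof.* Set $A_t=\mathrm{Id}-T_t$, where $T_t\equiv T$ in (i). If $T$ commutes with the translations by $W$, then $W$ reduces $\mathrm{Id}-T$, with $G=W\times\{0\}$. Let $z$ be the asymptotic solution given by Proposition 3.6 in the discrete case. Its error is $f(t)=z(t+1)-T_tz(t)$. Hence, if $x_{n+1}=T_nx_n$ and $n$ is large,
$$\|x_{n+1}-z(n+1)\|\le\|x_n-z(n)\|+\|f(n)\|. \tag{4.2}$$
Since $\sum_n\|f(n)\|<+\infty$, we get $x_n=z(n)+O(1)$. Uniqueness follows as in Theorem 3.7. The last assertion of (i) follows from Corollary 3.8. ☐

In particular, the convergence in direction conjectured in [2] holds for tame operators on $\mathbb R^d$, whatever the norm.

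**Example 4.2** Let $X$ be Euclidean, and set $\varepsilon(t)=(t+1)^{-\gamma}$ for a rational $\gamma>0$. Suppose that the operators below are tame, jointly with $\varepsilon$ when they depend on it. No feasibility assumption is made.

(i) If $T_\varepsilon$, $S_\varepsilon$, and $Q$ are nonexpansive on $X$, Theorem 4.1(ii) applies to
$$x_{n+1}=T_{\varepsilon(n)}\big(x_n+\varepsilon(n)(QS_{\varepsilon(n)}x_n-x_n)\big),$$
which is the iteration associated with the curve of [6, Theorem 2.3].

(ii) If $A_\varepsilon$ and $B$ are maximal monotone and $\operatorname{dom}B=X$, Theorem 3.7 applies to $0\in\xi'+A_{\varepsilon(t)}\xi+\varepsilon(t)B\xi$, which is the flow associated with [6, Theorem 3.10].

(iii) If $A$ and $B$ are maximal monotone, Theorem 4.1(i) applies to the Douglas–Rachford operator $J_A(2J_B-\mathrm{Id})+\mathrm{Id}-J_B$. This covers linear, second-order cone, and semidefinite programs, including weakly infeasible ones.

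The remaining examples rely on the following consequence of (3.1) and (4.2). If $T$ is tame and nonexpansive, and $y$ is exp-tame with $y'$ bounded, then
$$Ty-y-y'\ \text{integrable}\quad\Rightarrow\quad(\forall x\in X)\ \ T^nx=y(n)+O(1). \tag{4.3}$$
Recall that $\ell_k'=1/(\ell_0\cdots\ell_{k-1})$. Set $\eta_0=0$ and $\eta_k=\ell_k'\ell_k/\ell_{k-1}$ for $k\ge1$. The substitution $s=\ell_{k-1}(t)$ shows that $\eta_k$ is integrable.

**Example 4.3** For every $d\ge1$, there is a semialgebraic operator $T\colon\mathbb R^d\to\mathbb R^d$, nonexpansive for the Euclidean norm, such that
$$(T^nx)_i=\ell_{i-1}(n)+\ell_i(n)+O(1),\qquad1\le i\le d.$$
Thus none of the $d+1$ scales in (4.1) can be omitted.

*Proof.* Consider the closed convex set
$$\Omega=\big\{x\mid x_d\ge2\ \text{ and }\ x_j\ge64d^2x_{j+1}^2\ \text{ for }1\le j<d\big\}.$$
On $\Omega$, set $w_i=x_1\cdots x_{i-1}$, with $w_1=1$, and $F_i(x)=(1+1/x_i)/w_i$. The Jacobian $F'$ is lower triangular. Its diagonal entries are $-a_i$, where $a_i=1/(x_i^2w_i)\le1/4$. For $j<i$,
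$$\frac{|\partial_jF_i|}{\sqrt{a_ia_j}}\le2x_i\sqrt{\frac{w_j}{w_i}}\le\frac{2x_i}{\sqrt{x_{i-1}}}\le\frac1{4d}.$$
Thus $F'=-S(\mathrm{Id}+N)S$, where $S=\operatorname{diag}(\sqrt{a_i})$ and $N$ have operator norms at most $1/2$ and $1/4$, respectively. Consequently,
$$|h+F'h|^2\le|h|^2-\tfrac32|Sh|^2+\tfrac{25}{64}|Sh|^2\le|h|^2.$$
Hence $T=(\mathrm{Id}+F)\circ\operatorname{proj}_\Omega$ is nonexpansive and semialgebraic.

The curve with coordinates $y_i=\ell_{i-1}+\ell_i$ eventually lies in $\Omega$, and
$$F_i(y)=\ell_{i-1}'\Big(1+\frac1{\ell_{i-1}+\ell_i}\Big)\prod_{1\le j<i}\Big(1+\frac{\ell_j}{\ell_{j-1}}\Big)^{-1}=y_i'+O(\eta_{i-1}+\eta_i).$$
We conclude by (4.3). ☐

We close with stochastic games. Consider a zero-sum game with $d$ states, finitely many actions, payoffs $g_i(a,b)$, and transition probabilities $p_{ij}(a,b)$. Let $V_n\in\mathbb R^d$ be the value of the $n$-stage game in which the payoffs are summed. Then $V_n=T^n0$, where $T$ is the Shapley operator
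$$(Tx)_i=\operatorname{val}\Big[g_i(a,b)+\sum_jp_{ij}(a,b)x_j\Big]_{a,b}$$
and $\operatorname{val}$ denotes the value of a matrix game in mixed strategies [16].

**Corollary 4.4** *For every zero-sum stochastic game with $d$ states and finitely many actions, there exist fractional polynomials $P_0,\dots,P_{d-1}$ of degree at most $1$ such that*
$$V_n=\sum_{k=0}^{d-1}P_k\big(\ell_k(n)\big)+O(1).$$

*Proof.* The Shapley operator is semialgebraic and nonexpansive for the maximum norm, and it commutes with the translations by constant vectors. Apply Theorem 4.1(i) with $m=d-1$. ☐

**Example 4.5** Logarithms of every depth, as well as fractional powers of a logarithm, occur in finite games.

(i) For every $m$, there is a finite game with states $0,\dots,m$ and $\bar0,\dots,\bar m$ such that $V_n(k)=\ell_k(n)+O(1)$ for $0\le k\le m$.

(ii) There is a game with three states, two of them absorbing, whose value at the third state is $\sqrt{2\ln n}+O(1)$.

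*Proof.* For $a_0,\dots,a_{k-1}\ge0$, let $M$ be the square matrix indexed by $\{0,\dots,k\}$ with diagonal entries $1$, entries $M_{j,j+1}=-a_j$, and zeros elsewhere. Its inverse is upper triangular, with nonnegative entries $a_i\cdots a_{j-1}$ for $i\le j$. Let $s$ be the sum of these entries. The strategies $M^{-1}\mathbf 1/s$ and $\mathbf 1^{\top}M^{-1}/s$ are equalizing, so $\operatorname{val}M=1/s$.

(i): In state $k$, both players choose an action in $\{0,\dots,k\}$. The payoff is $1$ if the actions agree and $0$ otherwise. The pair $(j,j+1)$ leads to state $\bar j$, and all other pairs leave the state unchanged. State $\bar k$ is obtained from state $k$ by exchanging the players, changing the sign of the payoffs, and exchanging barred and unbarred states.

Set $y_k=\ell_k$ and $y_{\bar k}=-\ell_k$. Then $(Ty-y)_k=\operatorname{val}M$ and $(Ty-y)_{\bar k}=-\operatorname{val}M$, where $a_j=\ell_j+\ell_k$. For $k=0$, we have $\operatorname{val}M=1=\ell_0'$. For $k\ge1$, every entry of $M^{-1}$ other than $a_0\cdots a_{k-1}$ omits at least one factor, so
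$$s=\ell_0\cdots\ell_{k-1}\big(1+O(\ell_k/\ell_{k-1})\big).$$
Thus $\operatorname{val}M=\ell_k'+O(\eta_k)$, and (4.3) applies.

(ii): Use the actions and payoffs of state $2$ above. Let the pair $(0,1)$ lead to an absorbing state with payoff $-1$, and the pair $(1,2)$ to an absorbing state with payoff $0$. Take $y=(u-1,-t,0)$, where $u=\sqrt{2\ln t}$. Then $a_0=u-1+t$ and $a_1=u-1$, so
$$s=2+(1+a_0)(1+a_1)=2+(t+u)u.$$
Hence $1/s=u'+O(t^{-2})$, and (4.3) applies again. ☐

**Remark 4.6** The bounded remainder in (4.1) need not converge, as a plane rotation shows. Some regularity hypothesis on $T$ is necessary, since otherwise even $T^nx/n$ can fail to converge in finite dimension [14]. Our proof uses the Puiseux property (F2) in Theorem 2.4 and Lemma 3.2. It therefore does not cover operators that are only definable in $\mathbb R_{\rm an,exp}$.

## References

[1] V. Barbu: Nonlinear Differential Equations of Monotone Types in Banach Spaces, Springer, New York, 2010.

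[2] H. H. Bauschke, G. R. Douglas, and W. M. Moursi: On a result of Pazy concerning the asymptotic behaviour of nonexpansive mappings, J. Fixed Point Theory Appl. 18 (2016) 297–307.

[3] T. Bewley and E. Kohlberg: The asymptotic solution of a recursion equation occurring in stochastic games, Math. Oper. Res. 1 (1976) 321–336.

[4] J. Bolte, S. Gaubert, and G. Vigeral: Definable zero-sum stochastic games, Math. Oper. Res. 40 (2015) 171–191.

[5] F. E. Browder: Convergence of approximants to fixed points of nonexpansive nonlinear mappings in Banach spaces, Arch. Rational Mech. Anal. 24 (1967) 82–90.

[6] P. L. Combettes and S. A. Hirstoaga: Approximating curves for nonexpansive and monotone operators, J. Convex Anal. 13 (2006) 633–646.

[7] L. van den Dries: A generalization of the Tarski–Seidenberg theorem, and some nondefinability results, Bull. Amer. Math. Soc. 15 (1986) 189–193.

[8] L. van den Dries: Tame Topology and O-minimal Structures, Cambridge University Press, Cambridge, 1998.

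[9] L. van den Dries and C. Miller: On the real exponential field with restricted analytic functions, Israel J. Math. 85 (1994) 19–56.

[10] D. Yu. Grigoriev and M. F. Singer: Solving ordinary differential equations in terms of series with real exponents, Trans. Amer. Math. Soc. 327 (1991) 329–351.

[11] F. Haiden, L. Katzarkov, M. Kontsevich, and P. Pandit: Semistability, modular lattices, and iterated logarithms, J. Differential Geom. 123 (2023) 21–66.

[12] Z. Ji, M. Dudík, R. E. Schapire, and M. Telgarsky: Gradient descent follows the regularization path for general losses, Proc. Mach. Learn. Res. 125 (2020) 2109–2136.

[13] E. Kohlberg: Invariant half-lines of nonexpansive piecewise-linear transformations, Math. Oper. Res. 5 (1980) 366–372.

[14] E. Kohlberg and A. Neyman: Asymptotic behavior of nonexpansive mappings in normed linear spaces, Israel J. Math. 38 (1981) 269–275.

[15] K. Kurdyka and W. Pawłucki: Subanalytic version of Whitney's extension theorem, Studia Math. 124 (1997) 269–280.

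[16] A. Neyman: Stochastic games and nonexpansive maps, in Stochastic Games and Applications (A. Neyman and S. Sorin, eds.), 397–415, Kluwer, Dordrecht, 2003.

[17] A. Pazy: Asymptotic behavior of contractions in Hilbert space, Israel J. Math. 9 (1971) 235–240.

[18] E. K. Ryu: Cosmic divergence, weak cosmic convergence, and fixed points at infinity, J. Fixed Point Theory Appl. 20 (2018); arXiv:1709.02838.

[19] D. Soudry, E. Hoffer, M. S. Nacson, S. Gunasekar, and N. Srebro: The implicit bias of gradient descent on separable data, J. Mach. Learn. Res. 19 (2018), no. 70, 1–57.
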